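# A Major Order Theorem for the $k$-wise Kemeny problem that is complete up to any fixed slack

Claude

*Autonomous unpublished manuscript*

## Abstract

The Major Order Theorems prove that an alternative $x$ precedes an alternative $y$ in all Kemeny medians, or in all $3$-wise medians, by showing that any ranking with $y$ before $x$ can be improved inside the block running from $y$ to $x$. They give sufficient conditions for such improvements to exist. We show that this whole method can be carried out in polynomial time, up to an arbitrarily small fixed slack.

For every $k\ge2$ and $0<\varepsilon\le1$, it suffices to examine $x$ and $y$ together with $O_k(\varepsilon^{-9}\log^2(2/\varepsilon))$ other alternatives at a time, whatever the size of the election. For fixed $k$ and $\varepsilon$, this gives a polynomial-time rule that never errs and that solves every pair whose blocks can all be improved at a rate above $\varepsilon$. For Kemeny's rule, these are the pairs that an $\varepsilon$-fraction of additional votes cannot tie or reverse in any sub-election.

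We also prove two limits, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. The degree of the polynomial must grow with $1/\varepsilon$, already for $k=2$. Moreover, for some constant $\varepsilon>0$ and every fixed $k$, no error-free polynomial-time rule solves all the pairs that resist such additional votes in the full election.

## 1 Introduction

An *election* consists of a set $C$ of $n$ alternatives and a voting profile $V$ of $m$ votes, each of which is a strict linear order of $C$. The $k$-wise Kendall-tau distance $d^k_{KT}$ of Gilbert, Portoleau and Spanjaard [10] counts the sets of at most $k$ alternatives on which two rankings choose different winners. A *$k$-wise median* is a ranking of least total distance to $V$. The case $k=2$ is Kemeny's rule.

Computing a median is NP-hard [8, 10]. Deciding whether $x$ precedes $y$ in all Kemeny medians is $\Theta_2^p$-complete, even for three votes [14]. Space reduction techniques [5, 10, 17–20] therefore try to settle as many pairs as they can in polynomial time. We call such a rule *sound* if it accepts $(x,y)$ only when $x$ precedes $y$ in every median.

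Among the most successful sound rules are the Major Order Theorem (MOT) of Milosz and Hamel [17] and its descendants 3MOT [18] and $\alpha$MOT [20], due to Phung and Hamel. They share one argument. Write a ranking with $y$ before $x$ as a word $\pi=L\,yZx\,R$, and show that rearranging the *block* $yZx$ gives a better ranking $\pi'$. Each of these theorems tries just two rearrangements, and its condition involves one or two other alternatives at a time.

Phung and Hamel [18] present their method as a step towards finer rules for all $k$. For $k=2$, their later procedure LowInf-Pairs [20] tries every block and every rearrangement, but it takes polynomial time only when few alternatives can lie between $y$ and $x$. This leaves two questions. How much of the block argument is available in polynomial time? Can its full strength be reached by looking at a bounded number of alternatives at a time?

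To answer them, define the *rate* of a rearrangement as
$$\frac{d^k_{KT}(\pi,V)-d^k_{KT}(\pi',V)}{m\,d^k_{KT}(\pi,\pi')}.$$
The *block margin* $\mu(x,y)$ is the largest rate that can be guaranteed for every ranking with $y$ before $x$. It is $0$ if some block cannot be improved. Thus the block argument succeeds exactly when $\mu(x,y)>0$. Let $\mu_r(x,y)$ be the same quantity for the rankings with $|Z|+|R|\le r$. Our main result (Theorem 4) is that
$$\mu(x,y)\le\mu_r(x,y)\le\mu(x,y)+\varepsilon\qquad\text{for some } r=O_k\big(\varepsilon^{-9}\log^2(2/\varepsilon)\big),$$
independently of $n$ and $m$.

For fixed $k$ and $\varepsilon$, the test $\mu_r(x,y)>\varepsilon$ is therefore a sound polynomial-time rule (Theorem 5). It is also *$\varepsilon$-complete*, meaning that it accepts every pair with $\mu(x,y)>\varepsilon$. Like the earlier rules, it can be iterated (Theorem 14). The slack cannot be dropped from the test (Example 7). Pairs with $0<\mu\le\varepsilon$ may be missed, even if an earlier rule finds them.

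Our other results show that two natural improvements are impossible unless $\mathrm{FPT}=\mathrm{W}[1]$. First, already for $k=2$, sound $\varepsilon$-complete rules cannot run in polynomial time of a degree independent of $\varepsilon$ (Theorem 15). Second, one cannot replace $\mu$ by the *true margin* $\nu\ge\mu$, which is the least fraction of additional votes that puts $y$ before $x$ in some median (Theorem 16). Table 1 summarizes the situation.

**Table 1.** Sound polynomial-time rules for ordering a pair.

| Rule | Scheme | Pairs solved |
|---|---|---|
| MOT [17], $\alpha$MOT [20] | $k=2$ | those meeting a sufficient condition for $\mu>0$ |
| 3MOT [18] | $k=3$ | those meeting a sufficient condition for $\mu>0$ |
| LowInf-Pairs [20] | $k=2$ | those with $\mu>0$ and an interference set of bounded size |
| Theorem 5 | any fixed $k$ | all with $\mu>\varepsilon$, for any fixed $\varepsilon>0$ |
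| None, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 16) | any fixed $k$ | all with $\nu$ above a certain positive constant |

The proof of Theorem 4 samples a block that cannot be improved. It is classical that a sample preserves the optimal *value* of a dense problem [1, 2, 11]; see [4] for the optimal sample size. Our sampling lemma is a variant with relative error, proved by the conditioning technique of [3, 21]. The value says nothing about the order of two particular alternatives, so a second step is needed. We repair the sample by a penalization in the manner of Ekeland [9], and show that the repair does not exchange $x$ and $y$. Combining additive estimates on intervals with moves of single alternatives goes back to Kenyon-Mathieu and Schudy [13].

## 2 Preliminaries

Throughout, $k\ge2$ is fixed, logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$.

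### 2.1 The $k$-wise Kemeny rule

For $T\subset C$, let $\mathrm{top}_T(\pi)$ be the first element of $T$ in the ranking $\pi$. Let $p_T(u)\in[0,1]$ be the fraction of votes whose first element in $T$ is $u$. Then
$$d^k_{KT}(\pi,V)=m\sum_{2\le|T|\le k}\big(1-p_T(\mathrm{top}_T(\pi))\big).$$
We write $\delta_{uv}$ for the number of votes with $u$ before $v$ minus the number with $v$ before $u$. A *sub-election* is obtained by restricting all the votes to a subset of $C$.

### 2.2 The known Major Order Theorems

In its basic form, $\alpha$MOT [20] accepts $(x,y)$ when, for some $\alpha\in[0,1]$,
$$\delta_{xy}>\sum_{z\ne x,y}\max\big(0,\ \alpha\delta_{yz}+(1-\alpha)\delta_{zx}\big).$$
The case $\alpha=1/2$ is MOT [17], and 3MOT [18] is an analogue for $k=3$. Each of these conditions ensures that one of $L\,Zxy\,R$ and $L\,xyZ\,R$ is better than $L\,yZx\,R$.

### 2.3 Stable blocks and margins

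Let $B,R\subset C$ be disjoint. We call $R$ the *tail*, and put
$$\mathcal T(B,R)=\{T\subset B\cup R:\ |T|\le k,\ |T\cap B|\ge2\}.$$
For an ordering $\sigma$ of $B$, let $\mathrm{top}_T(\sigma)$ be the first element of $T\cap B$. Define
$$A_R(\sigma)=\sum_{T\in\mathcal T(B,R)}p_T(\mathrm{top}_T(\sigma)),\qquad d_R(\sigma,\tau)=\big|\{T\in\mathcal T(B,R):\mathrm{top}_T(\sigma)\ne\mathrm{top}_T(\tau)\}\big|.$$
Two rankings $\pi=L\sigma R$ and $\pi'=L\tau R$ can have different tops only on members of $\mathcal T(B,R)$. Hence
$$d^k_{KT}(\pi,V)-d^k_{KT}(\pi',V)=m\big(A_R(\tau)-A_R(\sigma)\big),\qquad d^k_{KT}(\pi,\pi')=d_R(\sigma,\tau).\tag{2.1}$$
For $k=2$ the tail plays no role.

**Definition 1.** For $t\ge0$, an ordering $\sigma$ of $B$ is *$t$-stable over $R$* if $A_R(\tau)-A_R(\sigma)\le t\,d_R(\sigma,\tau)$ for every ordering $\tau$ of $B$.

Every ordering is $1$-stable. The medians are the $0$-stable orderings of $C$.

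**Lemma 2.**

(a) If $\sigma_1\sigma_2\sigma_3$ is $t$-stable over $R$, then $\sigma_2$ is $t$-stable over $R\cup\sigma_3$.

(b) For any ordering $\pi$ of $B$, every maximizer $\sigma$ of $A_R(\cdot)-t\,d_R(\pi,\cdot)$ is $t$-stable over $R$.

(c) An ordering is $t$-stable over $R$ if and only if it becomes $0$-stable over $R$ after adding suitable votes of total weight $tm$.

*Proof.* Part (a) follows from (2.1). For (b), the triangle inequality gives
$$A_R(\tau)-A_R(\sigma)\le t\big(d_R(\pi,\tau)-d_R(\pi,\sigma)\big)\le t\,d_R(\sigma,\tau).$$
For (c), an added vote lowers $m(A_R(\tau)-A_R(\sigma))$ by at most $d_R(\sigma,\tau)$ per unit of weight. A vote beginning with $\sigma$ lowers it by exactly this amount. ∎

**Definition 3.** Let $x\ne y$. We denote by $\mu_r(x,y)$ the least $t\ge0$ such that some ordering $yZx$ is $t$-stable over some tail $R$ with $|Z|+|R|\le r$. The *block margin* is $\mu(x,y)=\mu_{n-2}(x,y)$. The *true margin* $\nu(x,y)$ is the least $t\ge0$ such that $y$ precedes $x$ in some $t$-stable ordering of $C$.

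By (2.1) and Lemma 2(c), these definitions agree with the Introduction. Lemma 2(a) gives $\mu\le\nu$, and $x$ precedes $y$ in every median exactly when $\nu(x,y)>0$. For $k=2$, the block margin is the minimum of the true margin over all sub-elections containing $x$ and $y$.

### 2.4 Probabilistic tools

We write $\mathsf H$, $\mathsf I$ and $\mathsf{KL}$ for entropy, mutual information and relative entropy. We use three standard facts.

**(P1)** Suppose that $X$ is a function of independent variables, and that changing the $i$-th variable changes $X$ by at most $c_i$. Then $\Pr(|X-\mathbb EX|\ge s)\le2\exp(-2s^2/\sum c_i^2)$ [15].

**(P2)** If $\theta>0$ and $|\theta f|\le1$, then
$$\mathbb E_Pf\le\mathsf{KL}(P\|Q)/\theta+\mathbb E_Q(f+\theta f^2).$$
This follows from Jensen's inequality $\mathbb E_P(\theta f)\le\mathsf{KL}(P\|Q)+\log\mathbb E_Qe^{\theta f}$ and from $e^s\le1+s+s^2$ on $[-1,1]$.

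**(P3)** Suppose that $X_1,X_2,\dots$ are independent and that each index lies in at most $\Delta$ sets of a family $\mathcal E$. Then $\sum_{E\in\mathcal E}\mathsf I(X_E;Y)\le\Delta\,\mathsf I(X;Y)$. Indeed, the chain rule gives $\mathsf I(X_E;Y)\le\sum_{i\in E}\mathsf I(X_i;Y,X_{<i})$, with equality when $E$ contains all the indices.

## 3 The $\varepsilon$-complete Major Order Theorem

### 3.1 Statement and applications

**Theorem 4 (Small witnesses).** For every $k\ge2$ there is a constant $c_k$ with the following property. Let $0<\varepsilon\le1$, $0\le t\le1$ and
$$r=r(k,\varepsilon)=\lceil c_k\,\varepsilon^{-9}\log^2(2/\varepsilon)\rceil .$$
Suppose that $yZx$ is $t$-stable over $R$. Then there are disjoint sets $Z'\subset Z$ and $R'\subset Z\cup R$ with $|Z'|+|R'|\le r$, and an ordering of $Z'$, such that $yZ'x$ is $(t+\varepsilon)$-stable over $R'$. In particular,
$$\mu(x,y)\le\mu_r(x,y)\le\mu(x,y)+\varepsilon .$$
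For $k=2$, the exponent $9$ can be replaced by $8$.

**Theorem 5 ($\varepsilon$-complete MOT).** Fix $k\ge2$ and a rational $0<\varepsilon\le1$, and let $r=r(k,\varepsilon)$. Accept the pair $(x,y)$ if $\mu_r(x,y)>\varepsilon$.

(i) If $(x,y)$ is accepted, then $x$ precedes $y$ in every $k$-wise median.

(ii) Every pair with $\mu(x,y)>\varepsilon$ is accepted.

(iii) The accepted pairs can be listed deterministically in time $O_{k,\varepsilon}(mn^{r+2})$.

*Proof.* By Theorem 4, an accepted pair has $\nu\ge\mu\ge\mu_r-\varepsilon>0$. Part (ii) follows from $\mu_r\ge\mu$. For (iii), there are $O(n^{r+2})$ sets of at most $r+2$ alternatives. For each of them, we compute the numbers $p_T(u)$ on its subsets and try a bounded number of blocks, tails and rearrangements. ∎

For Kemeny's rule, Theorem 4 and Lemma 2 show that a reversal caused by other alternatives can almost be caused by a bounded number of them.

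**Corollary 6.** Suppose that $y$ precedes $x$ in a Kemeny median, and let $0<\varepsilon\le1$. Then there is a sub-election on $O(\varepsilon^{-8}\log^2(2/\varepsilon))$ alternatives, including $x$ and $y$, in which $\lceil\varepsilon m\rceil$ additional votes suffice to put $y$ before $x$ in a median.

**Example 7.** No fixed level $r$ is sound without slack. Let $k=2$ and let $Z$ be an ordered set of $2r+1$ alternatives. Take one vote $yZx$, $r+1$ votes $xyZ$ and $r+1$ votes $Zxy$. Then $\delta_{xy}=2r+1$, and $\delta_{yz}=\delta_{zx}=1$ for all $z\in Z$.

A ranking with $x$ before $y$ contradicts one of the last two majorities for every $z$. Hence $yZx$ is a median and $\mu(x,y)=0$. In a block $yZ'x$ with $|Z'|\le r$, however, moving $y$ to the end saves at least $r+1$ disagreements in at most $r+1$ swaps. Thus $\mu_r(x,y)\ge1/(2r+3)$. In particular, the size of the witnesses in Theorem 4 must be $\Omega(1/\varepsilon)$ for $k=2$.

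The rest of this section proves Theorem 4.

### 3.2 Shrinking the tail

Let $k\ge3$. For distinct $u,v\in B$ and a tail $S$, let $\Delta_S(u,v)$ be the average of $p_T(v)-p_T(u)$ over the sets $T$ made of $u$, $v$ and $k-2$ elements of $S$.

**Lemma 8.** Let $|S|\ge\max(|B|,2k)$ and $0\le t\le3$. For orderings $\sigma,\tau$ of $B$, let $\mathrm{Inv}$ be the set of pairs $(u,v)$ with $u$ before $v$ in $\sigma$ and after $v$ in $\tau$. Then $d_S(\sigma,\tau)\ge\binom{|S|}{k-2}|\mathrm{Inv}|$, and
$$\frac{A_S(\tau)-A_S(\sigma)-t\,d_S(\sigma,\tau)}{\binom{|S|}{k-2}}=\sum_{(u,v)\in\mathrm{Inv}}\big(\Delta_S(u,v)-t\big)+O\Big(\frac{|B|}{|S|}\,|\mathrm{Inv}|\Big).$$

*Proof.* The sets made of an inverted pair and $k-2$ elements of $S$ give the inequality and the main term. Every other set with two different tops also contains an inverted pair, namely these tops. In addition, it has a third element in $B$ or fewer than $k$ elements. Each pair lies in $O(|B||S|^{k-3})$ such sets. ∎

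**Lemma 9.** Let $0\le t\le3$ and $0<\varepsilon\le1$. An ordering $\sigma$ of $B$ that is $t$-stable over $R$ is $(t+\varepsilon)$-stable over some $R'\subset R$ of size $O(|B|/\varepsilon+\varepsilon^{-2}\log(2|B|))$.

*Proof.* Let $h=\lceil c(|B|/\varepsilon+\varepsilon^{-2}\log(2|B|))\rceil$, where $c$ is large in terms of $k$. We may assume $|R|>2h$. Cut $R$ into as many groups of size $\lfloor|R|/h\rfloor$ as possible. There are between $h$ and $2h$ groups. Form $R'$ by choosing one element uniformly and independently from each.

All but a fraction $O(1/h)$ of the $(k-2)$-subsets of $R$ have their elements in distinct groups. Hence $\mathbb E\Delta_{R'}(u,v)=\Delta_R(u,v)+O(1/h)$. Changing one choice changes $\Delta_{R'}(u,v)$ by $O(1/h)$. By (P1) and a union bound, some $R'$ satisfies
$$\Delta_{R'}(u,v)=\Delta_R(u,v)+O\big(\sqrt{\log(2|B|)/h}\big)\quad\text{for all }u,v.$$
Apply Lemma 8 to $R$ and to $R'$. For $c$ large enough, the stability over $R$ gives, for every $\tau$,
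$$A_{R'}(\tau)-A_{R'}(\sigma)-t\,d_{R'}(\sigma,\tau)\le\varepsilon\tbinom{|R'|}{k-2}|\mathrm{Inv}|\le\varepsilon\,d_{R'}(\sigma,\tau).\qquad∎$$

### 3.3 Sampling the block

Now let $k\ge2$, $0\le t\le1$ and $0<\varepsilon\le1$. Let the ordering $\pi=yZx$ of $B=Z\cup\{x,y\}$ be $t$-stable over $R$. Put $a_0=\lceil c\,\varepsilon^{-8}\log^2(2/\varepsilon)\rceil$, where $c$ is large in terms of $k$, and suppose that $|Z|>2a_0$.

Let $g=\lfloor|Z|/a_0\rfloor$. Cut $Z$ into consecutive intervals $G_1,\dots,G_a$ of $\pi$, each of size $g$. Cut $R$ into groups $G_{a+1},\dots,G_N$ of size $g$. In both cases, fewer than $g$ elements are left over. Then $a_0\le a\le2a_0$. We put $M=N^{k-2}$.

Choose $\omega_i\in G_i$ uniformly and independently. The sample consists of
$$Z_*=\{\omega_1,\dots,\omega_a\},\quad B_*=Z_*\cup\{x,y\},\quad R_*=\{\omega_{a+1},\dots,\omega_N\},\quad \pi_*=y\,\omega_1\cdots\omega_a\,x .$$
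Let $\mathcal T=\mathcal T(B,R)$ and $\mathcal T_*=\mathcal T(B_*,R_*)\subset\mathcal T$. For $T\in\mathcal T$, $u\in T\cap B$ and $0\le s\le3$, define the *penalized gain*
$$\psi^s_T(u)=\begin{cases}p_T(u)-p_T(\mathrm{top}_T(\pi))-s&\text{if }u\ne\mathrm{top}_T(\pi),\\0&\text{otherwise.}\end{cases}$$
For an ordering $\tau$ of $B$, let $\Psi^s(\tau)=\sum_{T\in\mathcal T}\psi^s_T(\mathrm{top}_T(\tau))$. The stability of $\pi$ says that
$$\Psi^t(\tau)\le0\quad\text{for every ordering }\tau\text{ of }B.\tag{3.1}$$
For an ordering $\tau$ of $B_*$, the corresponding sum over $\mathcal T_*$ is
$$\Psi_*^s(\tau)=A_{R_*}(\tau)-A_{R_*}(\pi_*)-s\,d_{R_*}(\pi_*,\tau).$$
Call a set *transversal* if all its elements lie in groups, no two in the same group.

**Lemma 10.** All but $O(g^kaM)$ members of $\mathcal T$ are transversal $k$-sets. For $w\in\{x,y\}$, all but $O(g^{k-1}M)$ members containing $w$ consist of $w$ and a transversal $(k-1)$-set. The same holds for $\mathcal T_*$ with $g$ replaced by $1$.

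*Proof.* A member of $\mathcal T$ is specified by two elements of $B$, with $O(ag)$ options each, and at most $k-2$ further elements, with $O(Ng)$ options each. This gives the bound $O(g^ka^2M)$ for all members, and $O(g^{k-1}aM)$ for those containing $w$.

For an exceptional set, one of the choices is omitted or is confined to $O(g)$ options: $x$, $y$, a leftover element, or an element of a group already used. This saves a factor $a$. The count for $\mathcal T_*$ is the same. ∎

The key lemma says that the sample remains stable up to a small additive error.

**Lemma 11.** We have $\ \mathbb E\max_\tau\Psi_*^{t+\varepsilon}(\tau)=O(\varepsilon^{-1}a^{3/2}M\log a)$.

*Proof.* For each sample, fix a maximizing ordering. For $i\le a$, let the *mark* $\lambda_i\in\{1,\dots,a\}$ be the position of $\omega_i$ among $Z_*$ in this ordering. For $i>a$, let $\lambda_i=0$. Put $\xi_i=(\omega_i,\lambda_i)$. We show that, after conditioning on a few $\xi_i$, each mark behaves as if it depended only on its own alternative. Such marks can be given to all of $Z$, where (3.1) applies.

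Let $\mathcal E$ be the family of $k$-subsets of $\{1,\dots,N\}$ with at least two indices $\le a$. Let $\mathcal K$ be the family of $(k-1)$-subsets with at least one such index. Then $|\mathcal K|\le aM$, and each index lies in at most $aM$ members of $\mathcal E$.

*Conditioning.* For a set $D$ of indices, let
$$\Phi(D)=\sum_{i\le a}\mathsf H(\lambda_i\mid\omega_i,\xi_D)\in[0,a\log a].$$
Start with $D=\varnothing$. As long as adding some $K\in\mathcal K$ to $D$ lowers $\Phi$ by more than $\sqrt a\log a$, add it. This stops within $\sqrt a$ steps. We obtain a fixed set $D$ with $|D|\le k\sqrt a$ and
$$\sum_{i\le a}\mathsf I(\lambda_i;\xi_K\mid\omega_i,\xi_D)\le\sqrt a\log a\quad\text{for all }K\in\mathcal K.\tag{3.2}$$
Let $\mathcal E'$ consist of the members of $\mathcal E$ disjoint from $D$. Then $|\mathcal E\setminus\mathcal E'|=O(a^{3/2}M)$.

Given a value of $\xi_D$, let $P_E$ be the conditional law of $\xi_E$. Let $q_i(\cdot\mid z)$ be the law of $\lambda_i$ given this value and $\omega_i=z$; choose it arbitrarily if that event is impossible. Let $Q_E$ be the law under which, independently for $i\in E$, the element $\omega_i$ is uniform in $G_i$ and $\lambda_i$ is drawn from $q_i(\cdot\mid\omega_i)$. Averaging over $\xi_D$, we have
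$$\begin{aligned}\mathbb E\,\mathsf{KL}(P_E\|Q_E)&=\mathsf I(\omega_E;\xi_D)+\sum_{i\in E}\mathsf H(\lambda_i\mid\omega_i,\xi_D)-\mathsf H(\lambda_E\mid\omega_E,\xi_D)\\&\le\mathsf I(\omega_E;\xi_D)+\sum_{i\in E,\ i\le a}\mathsf I(\lambda_i;\xi_{E\setminus\{i\}}\mid\omega_i,\xi_D).\end{aligned}$$
The inequality uses the chain rule and the fact that conditioning lowers entropy.

Since the $\omega_i$ are independent, the information that $\xi_D$ carries about $(\omega_i)_{i\notin D}$ is at most $\mathsf H(\lambda_D)\le|D|\log a$. We sum over $\mathcal E'$, using (P3) for the first term and (3.2) for the second. This gives
$$\sum_{E\in\mathcal E'}\mathbb E\,\mathsf{KL}(P_E\|Q_E)=O(a^{3/2}M\log a).\tag{3.3}$$

*Change of law.* Put $f^s_E(\xi_E)=\psi^s_T(u)$, where $T=\{\omega_i:i\in E\}$ and $u$ is the element of $T\cap Z$ with the smallest mark. Ties are broken by $\pi$. By Lemma 10,
$$\mathbb E\max_\tau\Psi_*^{t+\varepsilon}(\tau)=\mathbb E\sum_{E\in\mathcal E'}\mathbb E_{P_E}f_E^{t+\varepsilon}+O(a^{3/2}M).\tag{3.4}$$
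We have $|f_E^{t+\varepsilon}|\le3$. Moreover, either $f^t_E=f_E^{t+\varepsilon}=0$ or $f_E^t=f_E^{t+\varepsilon}+\varepsilon$. Thus (P2) with $\theta=\varepsilon/9$ yields
$$\mathbb E_{P_E}f_E^{t+\varepsilon}\le\frac9\varepsilon\,\mathsf{KL}(P_E\|Q_E)+\mathbb E_{Q_E}f_E^t.\tag{3.5}$$

*Lifting.* Fix a value of $\xi_D$. Give every $z\in G_i$, for all $i\le a$, an independent mark drawn from $q_i(\cdot\mid z)$. Give the other elements of $B$ the mark $1$. Let $\hat\tau$ order $B$ by marks, with ties broken by $\pi$. Each $E\in\mathcal E$ corresponds to $g^k$ transversal sets, so Lemma 10 gives
$$\sum_{E\in\mathcal E'}\mathbb E_{Q_E}f_E^t=g^{-k}\,\mathbb E\Psi^t(\hat\tau)+O(a^{3/2}M).$$
The first term on the right is at most $0$ by (3.1). Together with (3.3)–(3.5), this proves the lemma. ∎

The error in Lemma 11 exceeds the entire contribution of $x$ and $y$. We therefore need a finer estimate for these two alternatives.

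**Lemma 12.** With probability at least $3/4$, every ordering $\rho$ obtained from $\pi_*$ by moving one alternative $w\in\{x,y\}$ satisfies $\Psi_*^t(\rho)\le O(M\sqrt{a\log a})$.

*Proof.* Fix $w$ and the number $j$ of elements of $Z_*$ that precede it in $\rho$. Only sets containing $w$ contribute to $\Psi^t_*(\rho)$. Let $X$ be the contribution of the sets made of $w$ and a transversal $(k-1)$-set. By Lemma 10, $\Psi_*^t(\rho)=X+O(M)$.

Obtain $\hat\rho$ from $\pi$ by moving $w$ so that the elements of $Z$ preceding it are exactly those of $G_1,\dots,G_j$. Lemma 10 and (3.1) give
$$\mathbb EX=g^{1-k}\Psi^t(\hat\rho)+O(M)\le O(M).$$
Changing $\omega_i$ changes $X$ by $O(M)$ if $i\le a$, and by $O(aM/N)$ if $i>a$. The squares of these bounds sum to $O(aM^2)$. We conclude by (P1) and a union bound over the $2(a+1)$ choices of $w$ and $j$. ∎

### 3.4 Repairing the sample

The maximum in Lemma 11 is nonnegative, since $\Psi_*^s(\pi_*)=0$. By Markov's inequality, we can fix a sample for which this maximum is at most twice its expectation and the conclusion of Lemma 12 holds.

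Let $\sigma$ maximize $\Psi_*^{t+2\varepsilon}$. By Lemma 2(b), $\sigma$ is $(t+2\varepsilon)$-stable over $R_*$.

**Lemma 13.** If the constant in $a_0$ is large enough, then $y$ precedes $x$ in $\sigma$.

*Proof.* Call $T\in\mathcal T_*$ *changed* if $\mathrm{top}_T(\sigma)\ne\mathrm{top}_T(\pi_*)$. Let $d$ be the number of changed sets, and let $\deg(u)$ be the number of those containing $u$. Put
$$\ell=\lceil\varepsilon^{-1}a^{3/4}\sqrt{\log a}\,\rceil .$$
The choice of $a_0$ makes $\ell/(\varepsilon a)$ smaller than any prescribed positive constant. In particular, $\sqrt{a\log a}\le\ell\le a$. From
$$0\le\Psi_*^{t+2\varepsilon}(\sigma)=\Psi_*^{t+\varepsilon}(\sigma)-\varepsilon d$$
and the choice of the sample, we get $d=O(\ell^2M)$.

*Claim.* Let $\sigma'$ arise from $\sigma$ by moving $w\in\{x,y\}$ to any position, possibly its own. Then $w$ can be moved in $\pi_*$ to give an ordering $\rho$ with $\mathrm{top}_T(\rho)=\mathrm{top}_T(\sigma')$ for all but $O(\ell M)$ of the sets $T\in\mathcal T_*$ containing $w$.

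To prove the claim, consider the $\ell$ elements of $Z_*$ closest to $w$ in $\sigma'$. One of them, say $z$, has $\deg(z)\le kd/\ell=O(\ell M)$. Obtain $\rho$ from $\pi_*$ by moving $w$ next to $z$.

Discard the $O(\ell M)$ sets $T\ni w$ that contain $z$ or an alternative lying between $w$ and $z$ in $\sigma'$. For any other $T\ni w$, let $T'\in\mathcal T_*$ be $T$ with $w$ replaced by $z$. Under this replacement, $\sigma'$ orders $T\cap B_*$ as $\sigma$ orders $T'\cap B_*$. Likewise, $\rho$ orders $T\cap B_*$ as $\pi_*$ orders $T'\cap B_*$. The two tops of $T$ therefore agree unless $T'$ is changed, which happens for at most $\deg(z)$ sets. This proves the claim.

Let $\Psi^s_w$ be the part of $\Psi^s_*$ coming from the sets containing $w$. The claim with $\sigma'=\sigma$ and Lemma 12 give $\Psi_w^t(\sigma)\le O(\ell M)$. Hence
$$\Psi_w^{t+2\varepsilon}(\sigma)\le O(\ell M)-2\varepsilon\deg(w).\tag{3.6}$$

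Next, obtain $\sigma'$ from $\sigma$ by moving $w$ to the first position if $w=y$, and to the last position if $w=x$. The maximality of $\sigma$ gives $\Psi_w^{t+2\varepsilon}(\sigma)\ge\Psi_w^{t+2\varepsilon}(\sigma')$. For $w=y$, the right side is $0$.

For $w=x$, take $\rho$ from the claim. If $\mathrm{top}_T(\sigma')=\mathrm{top}_T(\rho)$, then this common top is not $x$, so it equals $\mathrm{top}_T(\pi_*)$. Thus all but $O(\ell M)$ terms of $\Psi_x^{t+2\varepsilon}(\sigma')$ vanish.

In both cases $\Psi_w^{t+2\varepsilon}(\sigma)\ge-O(\ell M)$. With (3.6), this gives
$$\deg(x)+\deg(y)=O(\ell M/\varepsilon).$$

Suppose now that $x$ precedes $y$ in $\sigma$. Let $K$ be a $(k-1)$-subset of $Z_*\cup R_*$ that meets $Z_*$. If $K\cup\{y\}$ is not changed, its top is $y$. Then the top of $K\cup\{x\}$ is $x$, so that set is changed. Consequently,
$$\deg(x)+\deg(y)\ge\frac a{k-1}\binom{N-1}{k-2}=\Omega(aM).$$
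This is a contradiction when $\ell/(\varepsilon a)$ is small enough. ∎

*Proof of Theorem 4.* If $|Z|\le2a_0$, keep the given block and tail. Otherwise, take the interval of $\sigma$ from $y$ to $x$, and add the elements of $\sigma$ after $x$ to $R_*$. By Lemmas 13 and 2(a), we have in both cases a block $yZ'x$, with $Z'\subset Z$ and $|Z'|\le2a_0$, that is $(t+2\varepsilon)$-stable over a subset of $Z\cup R$.

For $k=2$, discard the tail. For $k\ge3$, Lemma 9 reduces it to $O(a_0/\varepsilon)$ elements and leaves the block $(t+3\varepsilon)$-stable. It remains to replace $\varepsilon$ by $\varepsilon/3$. ∎

## 4 Iterated $\varepsilon$-complete Major Order Theorem

As in [17, 18], pairs that are already solved exclude some blocks. Let $U$ be a transitive set of ordered pairs respected by every median, and put
$$L_y(U)=\{z:(z,y)\in U\},\qquad R_x(U)=\{z:(x,z)\in U\}.$$
Define $\mu^U$ and $\mu^U_r$ as in Definition 3, but allow only the blocks and tails with
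$$Z\cap\big(L_y(U)\cup R_x(U)\big)=\varnothing,\qquad R\cap L_y(U)=\varnothing.\tag{4.1}$$

**Theorem 14.** Fix $k$, $\varepsilon$ and $r$ as in Theorem 5. Let $U_0$ be any transitive set of pairs respected by all $k$-wise medians. Let $U_{i+1}$ be the transitive closure of
$$U_i\cup\{(x,y):\mu_r^{U_i}(x,y)>\varepsilon\}.$$
This sequence reaches its limit $U$ in polynomial time. Every $k$-wise median respects $U$, and $U$ contains every pair with $\mu^U(x,y)>\varepsilon$.

*Proof.* Assume that all medians respect $U_i$, and let $L\,yZx\,R$ be a median. Then $yZx$ is $0$-stable over $R$, and (4.1) holds for $U_i$. The witness from Theorem 4 also satisfies (4.1), because $Z'\subset Z$ and $R'\subset Z\cup R$. Hence $\mu_r^{U_i}(x,y)\le\varepsilon$. It follows that all medians respect $U_{i+1}$.

There are at most $n^2$ rounds, each taking polynomial time. The last assertion follows from $\mu^U_r\ge\mu^U$. ∎

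In particular, $U_0$ can be the output of any sound rule, such as those of [17, 18, 20].

## 5 Limits of polynomial-time space reduction

**Theorem 15.** Let $k=2$, and let $f$ be any computable function. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm that receives $\varepsilon$ and an election is sound, is $\varepsilon$-complete, and runs in time $f(\varepsilon)(n+m)^{O(1)}$. Under the Exponential Time Hypothesis (ETH), time $f(\varepsilon)(n+m)^{o(\varepsilon^{-1/6})}$ is impossible as well.

**Theorem 16.** There is an absolute constant $m_0$ such that the following holds for every fixed $k\ge2$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no sound polynomial-time rule accepts all pairs with $\nu(x,y)>1/m_0$, even in elections with $m_0$ votes.

Both proofs start from the problem of finding a clique of size $\kappa\ge2$ in a graph $\mathcal G$. This problem is W[1]-hard [7], and under ETH it has no algorithm with running time $f(\kappa)|\mathcal G|^{o(\kappa)}$ [6]. We take $k=2$ until the last step of the proof of Theorem 16.

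### 5.1 Weighted digraphs and a selection lemma

We describe an election by an antisymmetric integer function $w$. There is an arc $u\to v$ of weight $w(u,v)$ whenever this number is positive. For sets, $X\to Y$ denotes all arcs from $X$ to $Y$.

A *chain* $(X_1,\dots,X_j)$ of disjoint sets has arcs $X_i\to X_{i'}$ of weight one for all $i<i'$. A *chain system* is a vertex-disjoint union of chains. It is realized by two votes in the usual way [8, 16]. Regard each uncovered alternative as a chain of its own. The first vote lists the chains one after another. The second reverses the order of the chains and the order inside each set, but keeps the order of the sets in each chain.

Thus a sum $w$ of $m/2$ chain systems is realized by $m$ votes with $\delta=2w$. The medians minimize the total weight of the backward arcs. Moving one alternative $u$ across an adjacent interval $J$ of a $t$-stable ordering shows that
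$$\sum_{v\in J}w(u,v)\ge-\frac{tm}2|J|\ \text{ if $J$ follows $u$},\qquad\sum_{v\in J}w(v,u)\ge-\frac{tm}2|J|\ \text{ if $J$ precedes $u$}.\tag{5.1}$$

**Lemma 17.** Give nonnegative weights to some directed cycles, each having exactly one backward arc in a ranking $\sigma$. Suppose that the total load on each arc is at most its weight, with equality on the backward arcs. Then $\sigma$ is a median. Moreover, every arc whose load is less than its weight is forward in all medians.

*Proof.* Every ranking has a backward arc on each cycle. Its cost is therefore at least the total weight of the cycles plus the unused weight of its backward arcs. The cost of $\sigma$ equals the total weight of the cycles. ∎

We encode the clique problem by $q=\binom\kappa2+\kappa$ *layers* of *labels*.

- The first $\binom\kappa2$ layers are *edge layers*, one for each pair $i<j$ in $\{1,\dots,\kappa\}$. Their labels are copies of the ordered pairs $(u,v)$ of adjacent vertices.
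- The last $\kappa$ layers are *vertex layers*. Their labels are copies of the vertices.

The label $(u,v)$ for the pair $i<j$ *requires* $u$ in the $i$-th vertex layer and $v$ in the $j$-th. Two distinct labels *conflict* if they lie in the same layer, or if one requires a different label of the other's layer. A conflict-free set has at most $q$ labels, and we call it a *solution* if it has exactly $q$. A solution exists if and only if $\mathcal G$ has a $\kappa$-clique.

Suppose that we are given a weighted digraph on *light* alternatives. These consist of some *fixed* alternatives and one *cluster* $X_c$ for each label $c$. The *selector* adds the following classes of *heavy* alternatives:

- a class $W$ of size $N$;
- classes $P_c$ and $Q_c$ of size $2N$ for each label $c$;
- a class $M_{cc'}$ of size $3N$ for each ordered pair of conflicting labels.

It also adds seven chain systems:
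$$\text{light}\to W,\quad W\to\text{other heavy},\quad P_c\to X_c,\quad X_c\to Q_c,\quad Q_c\to P_c,\quad P_c\to M_{cc'},\quad M_{cc'}\to Q_{c'}.$$
The last three form Karp's reduction from vertex cover [12], subdivided as in [8]. We also allow any fixed alternative to have an additional nonnegative weight, independent of $N$, towards all the heavy ones.

Let $S$ be the total weight between light alternatives plus $1/N$ times the total weight between light and heavy ones. This number does not depend on $N$, and we take $N=S+1$.

**Lemma 18.** Suppose that a solution exists. Then every median orders the light alternatives in the same way as some median that has a prefix consisting of exactly the fixed alternatives and the clusters of a solution.

*Proof.* The members of a heavy class are tied with each other and have the same weights towards all other alternatives. Moving them all next to the member whose backward arcs weigh least does not increase the cost. Doing this class by class, we may assume that every heavy class is an interval.

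The cost between heavy alternatives is now a multiple of $N^2$, while all other arcs together weigh at most $NS<N^2$. Hence the heavy classes are ordered optimally among themselves. In particular, $W$ comes first among them.

Every cycle of heavy classes through $M_{cc'}$ uses $Q_c\to P_c$. This arc weighs $4N^2$, whereas $P_c\to M_{cc'}$ and $M_{cc'}\to Q_{c'}$ weigh $6N^2$. So a minimum feedback arc set contains only arcs $Q_c\to P_c$. A set of such arcs meets every cycle exactly when the remaining labels are conflict-free. Therefore
$$\Sigma=\{c:Q_c\text{ precedes }P_c\}$$
is a largest conflict-free set, and hence a solution.

Finally, consider the cost of one light alternative against the heavy ones. A fixed alternative pays $0$ before $W$ and at least $N$ after it. A member of $X_c$ pays $2N$ before $W$. If $c\in\Sigma$, it pays at least $3N$ after $W$. If $c\notin\Sigma$, it pays only $N$ between $P_c$ and $Q_c$. All arcs between light alternatives together weigh less than $N$. Hence the alternatives before $W$ are exactly the fixed ones and the members of the clusters $X_c$ with $c\in\Sigma$. ∎

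This prefix is a median of its own sub-election, and it can be replaced by any other median of that sub-election.

### 5.2 The degree must grow

*Proof of Theorem 15.* Each cluster is a single alternative, identified with its label. The fixed alternatives are $y$, $x'$ and $x$. Give $y$ level $0$, the labels of layer $j$ level $j$, $x'$ level $q+1$, and $x$ level $q+2$.

Put $F=(q+3)^2$. For $u,v$ of levels $i<j$, set
$$w(u,v)=F\ \text{ if }j=i+1,\qquad w(u,v)=-1\ \text{ if }j\ge i+2,$$
except that $w(x',x)=q+1$. Alternatives of equal level are tied. Subtract $2F$ from $w(u,v)$ whenever an edge label $u$ conflicts with a vertex label $v$. Finally, add the selector, with an additional weight $q+2$ from $x$ to every heavy alternative.

The conflict arcs for first requirements are the sum of two chain systems. One goes from each vertex layer to the edge labels whose first requirement lies in it. The other goes from each edge label to its first requirement. Second requirements are treated alike. The level weights use one descending chain and $O(F)$ systems joining consecutive levels. Hence $m=\Theta(q^2)$ votes suffice, and $n$ is polynomial in $|\mathcal G|$ and $\kappa$. Put
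$$\eta=\frac1{q+4},\qquad\varepsilon=\frac{2\eta}m=\Theta(\kappa^{-6}).$$

Suppose first that a solution exists. For any solution $z_1,\dots,z_q$, consider the ordering $y\,z_1\cdots z_q\,x'x$. Close each backward arc into a cycle of weight one along consecutive alternatives. The load is $q+1$ on $x'\to x$ and at most $F$ on the other forward arcs. By Lemmas 17 and 18, some median of the whole election has $y$ before $x$. A sound rule must therefore decline $(x,y)$.

Conversely, suppose that a block $yZx$ is $\varepsilon$-stable. Let $D$ be the sum of $w(x,u)$ over its members $u\ne x,x'$. Each term is at least $1$, and at least $q+2$ if $u$ is heavy. Applying (5.1) to $x$ and the rest of the block gives
$$q+1-D\ge-\eta(D+1),$$
which forces $D\le q+1$. Thus the block has at most $q+3$ members, all light.

By (5.1), consecutive members $u,v$ satisfy $w(u,v)\ge-\eta$. So the level rises by at most one at each step, and the block has the form $y\,z_1\cdots z_q\,x'x$ with $z_j$ in layer $j$. If $z_i$ and $z_j$ conflict, with $i<j$, then
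$$\sum_{i<l\le j}w(z_i,z_l)\le-F<-\eta q,$$
contrary to (5.1). Hence the $z_j$ form a solution.

Without a solution we thus have $\mu(x,y)>\varepsilon$, and an $\varepsilon$-complete rule must accept $(x,y)$. A sound $\varepsilon$-complete rule therefore decides the clique problem, which gives both lower bounds. ∎

### 5.3 The true margin cannot replace the block margin

The next construction puts the layers at geometrically increasing scales. Each layer can then be tested with a constant slack.

*Proof of Theorem 16.* Let $b=2000$, $\eta=2/b=10^{-3}$ and $s_j=(2b)^j$. Then
$$1+\sum_{1\le i<j}s_i\le s_j/b=\eta s_j/2.\tag{5.2}$$
Each cluster of layer $j$ has size $s_j$. The fixed alternatives are $y$, $y'$, $x$ and, for each layer $j$, two sets $E_j,H_j$ of size $s_j$.

Put $U_j=E_j\cup H_j$. Let $O_j$ be the union of the clusters of layer $j$, and let $O_{q+1}$ be the set of heavy alternatives. We take $w=b\,w_1+w_0$, where $w_1$ has the following *strong* arcs, of weight one unless stated otherwise.

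(a) $x\to y$, and, with weight two, $y\to y'$, $y'\to x$ and $x\to u$ for all $u\notin\{x,y,y'\}$.

(b) $U_j\to U_l$ and $U_j\to O_l$ for all $l>j$.

(c) $y\to E_j$, $O_j\to y$, $y'\to O_j$ and $H_j\to y'$ for all $j\le q$.

(d) $X_c\to X_{c'}$ and $H_j\to X_c$ whenever $c$ requires the label $c'$ of layer $j$.

The function $w_0$ consists of the seven systems of the selector and the arcs $E_j\to O_j$ and $O_j\to H_j$, of weight one. Thus $|w_0|\le1$.

Twice the digraph (b) is the sum of the four chains
$$(O_1,U_1,O_2,\dots,U_q,O_{q+1}),\quad(O_{q+1},\dots,O_1),\quad(U_1,\dots,U_q),\quad\Big(\bigcup U_j,\ \bigcup O_j\Big).$$
The other parts are sums of a bounded number of chain systems. Hence the number of votes is an absolute constant $m_0$, and $n=2^{O(q)}|\mathcal G|^{O(1)}$.

**If a solution exists, then $y$ precedes $x$ in every median.** By Lemma 18, it suffices to consider the fixed alternatives and the clusters $X_1,\dots,X_q$ of a solution. Order them as
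$$y\,y'x\,E_1X_1H_1\cdots E_qX_qH_q.$$
Give weight $b$ to the triangle $(y,y',x)$. For all $e\in E_j$, $u\in X_j$ and $h\in H_j$, give weight $b/s_j$ to the triangles $(y,e,u)$ and $(v,u,h)$. Here $v$ ranges over $y'$ and the members of the chosen clusters that have a requirement in layer $j$.

These triangles saturate every backward arc and put load at most $b$ on each strong arc. By (5.2), they put load at most $1$ on the arcs $e\to u$ and $u\to h$. The arcs $y\to y'$ and $y'\to x$ weigh $2b$, so they are not saturated. Lemma 17 gives the assertion.

**If $y$ precedes $x$ in a $(2/m_0)$-stable ranking, then a solution exists.** Since $|w_0|\le1$, the inequalities (5.1) hold for $w_1$ with right side $-\eta|J|$. We use them in this form.

*Step 1: the first three positions.* Apply the inequality to $x$ and everything before it. By (a), the alternatives before $x$ are exactly $y$ and $y'$. They are adjacent, so the ranking begins with $y\,y'x$.

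*Step 2: few late alternatives come early.* Let $\Pi_j$ be the interval that starts after $x$ and ends at the last element of $U_1\cup\dots\cup U_j$. Call an alternative *late* for $j$ if it belongs to some $U_l$ or $O_l$ with $l>j$.

The elements of $U_1\cup\dots\cup U_j$ cut the rest of $\Pi_j$ into runs. The element following a run receives no strong arc from it, and sends a strong arc to each of its late members. Hence at most a fraction $\eta$ of each run is late. So $\Pi_j$ has at most $\eta|\Pi_j|$ late members.

*Step 3: the intervals are short.* Let $o_j$ be the number of cluster members in $\Pi_j$. Apply the inequality to $y$ and $y'x\,\Pi_j$. With Step 2 and (5.2), we get
$$o_j\le(1+\eta)s_j+2\eta|\Pi_j|.$$
We also have $|\Pi_j|\le(2+\eta)s_j+o_j+\eta|\Pi_j|$. It follows that
$$|\Pi_j|\le4s_j,\qquad o_j\le(1+9\eta)s_j.$$
Call a label $c'$ of a vertex layer $j$ *dominant* if $|X_{c'}\cap\Pi_j|\ge(1-9\eta)s_j$. By the bound on $o_j$, each vertex layer has at most one dominant label.

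*Step 4: requirements are dominant.* Let $e^*=\binom\kappa2$ be the last edge layer. Call an edge label $c$ *present* if some $u\in X_c$ lies in $\Pi_{e^*}$. Suppose that such a label requires $c'$ in layer $j$, and let $c''$ be its other requirement.

Apply the inequality to $u$ and the part of $\Pi_j$ after it. This part contains at least $s_j-4s_{e^*}\ge(1-\eta)s_j$ members of $H_j$. Within it, $u$ has strong arcs only to $X_{c'}$ and $X_{c''}$. Moreover, $|X_{c''}\cap\Pi_j|\le4\eta s_j$. This follows from Steps 2 and 3 if $c''$ lies in a later layer than $j$, and from (5.2) otherwise.

Therefore $|X_{c'}\cap\Pi_j|\ge(1-9\eta)s_j$, so $c'$ is dominant. An edge label is determined by its requirements. Hence each edge layer has at most one present label.

*Step 5: every edge layer has a present label.* Let $e\le e^*$. The inequality for $y'$ and $x\,\Pi_e$ gives $o_e\ge(1-5\eta)s_e$. At most $4\eta s_e$ of these cluster members are late. By Step 4 and (5.2), at most $\eta s_e$ come from earlier layers. So one of them belongs to layer $e$.

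The present labels and the dominant labels now form a solution.

We have shown that $\nu(x,y)=0$ if $\mathcal G$ has a $\kappa$-clique, and $\nu(x,y)>2/m_0$ otherwise. A rule as in the theorem would thus solve the clique problem in time $2^{O(\kappa^2)}|\mathcal G|^{O(1)}$. This settles the case $k=2$.

**The case $k\ge3$.** Append the same list of $D$ dummy alternatives to every vote. Here $D=c\,m_0n^3$, where $n$ counts the original alternatives and $c$ is a large integer depending on $k$.

We first show that a $t$-stable ranking with $t<1/2$ puts the dummies last. Suppose that $j\ge1$ dummies precede the last original alternative. Move all the original alternatives to the front, keeping their order. A set changes its top only if it had a dummy on top and contains an original alternative. Such a set gains at least $0$, and it gains $1$ if it contains exactly one original alternative.

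There are $\Omega(jD^{k-2})$ changed sets with exactly one original alternative, and $O(jn^2D^{k-3})$ others. The rate of this move is therefore at least $1/2$, a contradiction.

Now apply Lemma 8 with the dummies as the tail. Here $\Delta_S(u,v)=\delta_{vu}/m_0$. For $t<1/2$, a $t$-stable $k$-wise ranking therefore restricts to a $(t+t')$-stable ranking for $k=2$, where
$$t'=O(n/D)<\frac1{m_0n^2}.$$
For $t=0$, this restriction is a Kemeny median, because any improvement would gain at least $1/m_0$ in fewer than $n^2$ swaps. For $t=1/m_0$, the restriction is $(2/m_0)$-stable. Thus $\nu(x,y)=0$ if a solution exists, and $\nu(x,y)>1/m_0$ otherwise. ∎

## 6 Concluding remarks

The proof of Theorem 4 uses only that the numbers $p_T(u)$ lie in $[0,1]$. Theorems 4, 5 and 14 therefore also apply to weighted tournaments. They apply to incomplete votes as well, if a vote that ranks no member of $T$ is counted for no member of $T$.

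Phung and Hamel [18] suggest measuring consensus by the proportion of pairs that 3MOT solves. The block margins give a measure that does not depend on a particular sufficient condition. For fixed $k$, they can be computed in polynomial time up to any fixed additive error.

The degree in Theorem 5 is far too large for practical use, and we have not determined the best possible degree. For $k=2$, the optimal size of a witness lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-8}\log^2(2/\varepsilon))$. It would be useful to close this gap, and to find the least slack that makes the test sound for small $r$.
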